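\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\M}{\mathcal{M}_q^{+}}

\begin{document}

\title{An Elementary Analysis of Local Linear Approximation for Maximum a Posteriori Estimation in Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local linear approximation (LLA) algorithm is a convenient way to seek a sparse posterior mode of a Gaussian precision matrix. Sagar, Datta, Banerjee and Bhadra state that it finds the maximum a posteriori (MAP) estimate under every completely monotone prior, because it is then an expectation--maximization (EM) algorithm. Read literally, the statement is false, as $2\times2$ examples show. We give a short, self-contained proof of its correct form: the posterior density never decreases, the iterates stay bounded, and every limit point is stationary. The result holds with probability one for every completely monotone prior density, starting value, sample size and dimension. The proof uses no latent variables, no representation theorem and no general convergence theory. Its main observation is that capping the LLA weights leaves the iterates unchanged, so that priors with a pole, such as the horseshoe, need no separate treatment. Further, complete monotonicity of the horseshoe is obtained from a single substitution.
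\end{abstract}

\section{Introduction}

A Gaussian graphical model records conditional independence through the zeros of a precision matrix \cite{lauritzen}. A sparse posterior mode of this matrix therefore estimates the graph and its parameters together. Under heavy-tailed shrinkage priors, computing such a mode is a non-convex problem. The local linear approximation (LLA) algorithm of Zou and Li \cite{zouli}, applied to precision matrices in \cite{ffw}, replaces it by a sequence of weighted graphical lasso problems.

Let $Y\in\mathbb{R}^{n\times q}$ have independent rows $Y_1^T,\ldots,Y_n^T$ drawn from a non-degenerate centered Gaussian law. Write $S=n^{-1}Y^TY=\{s_{ij}\}$, and let $\Omega=\{\omega_{ij}\}$ range over the cone $\M$ of symmetric positive definite $q\times q$ matrices. The prior on $\M$ is flat in the diagonal entries and has a factor $p(\omega_{ij})$ for each pair $i<j$, where $p$ is an even probability density. We call $p$ \emph{completely monotone} if $(-1)^kp^{(k)}\ge0$ on $(0,\infty)$ for every $k\ge0$, and we allow $p(0):=p(0+)=\infty$.

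The main theorem of Sagar, Datta, Banerjee and Bhadra \cite[Theorem 2]{sdbb} asserts that LLA finds the maximum a posteriori (MAP) estimate under every such prior. If this means a global mode, or even a local mode from every start, the assertion is false (Proposition~\ref{prop:ex}), so we do not prove it in those senses. The argument in \cite{sdbb} identifies LLA with an expectation--maximization (EM) algorithm, and what EM offers, under regularity conditions, is monotone ascent with stationary limit points \cite{wu}. Our contribution is an elementary proof of this guarantee for the whole class of priors, with the regularity conditions removed (Theorem~\ref{th:main}). It covers the graphical horseshoe (Corollary~\ref{cor:hs}) and the regime $n<q$. Beyond calculus and linear algebra, it needs only the inequalities of Cauchy--Schwarz and Hadamard.

\section{Background and Motivation}

The leading example is the graphical horseshoe (GHS) \cite{lcb}, in which $p$ is the horseshoe density \cite{cps} with a fixed scale $\tau>0$:
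\begin{equation}\label{eq:hs}
p(x)=\int_0^\infty\frac{e^{-x^2/(2\lambda^2\tau^2)}}{\sqrt{2\pi}\,\lambda\tau}\,\frac{2\,d\lambda}{\pi(1+\lambda^2)}.
\end{equation}
Sagar and Bhadra \cite{sb} proved its complete monotonicity by passing through a Bessel function to a Laplace mixture with a Dawson function as mixing density.

The proof in \cite{sdbb} is a chain of citations. It invokes a theorem of Bochner, needs the Bernstein--Widder representation to produce latent variables, and applies \cite[Theorem 3]{zouli} to identify LLA with EM. Convergence is left to EM theory, which in turn rests on Zangwill's theorem \cite{wu}. The shortest alternative we know obtains concavity of $-\log p$ from Bernstein--Widder, descent from \cite[Theorem 1]{zouli}, and stationarity from a general theorem on majorization--minimization \cite{rhl}. The next remark explains why neither route is complete for this model.

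\begin{remark}
There are two obstacles. First, the general theorems require a finite, continuous objective and surrogate. Under the horseshoe, the objective equals $-\infty$ and a weight equals $+\infty$ as soon as one entry is thresholded to zero. Second, they take compactness as a hypothesis. When $n<q$, the likelihood is unbounded, the diagonal is not penalized, and the off-diagonal penalty may grow only logarithmically. The sufficient condition of Carter \cite[Proposition 6]{carter} asks the normalized penalty on each pair to grow faster than $(q-n)\log x$, whereas the horseshoe penalty of \cite{sdbb} grows like $(8/n)\log x$. The recent analysis of reweighted solvers by Lauga \cite{lauga} likewise assumes a finite slope at the origin and bounded iterates.
\end{remark}

Several of our ingredients are known. Descent by tangent lines is due to \cite{zouli}, and measuring it by a Bregman divergence is standard for difference-of-convex algorithms \cite{ffs}. The determinant form of the graphical lasso is due to \cite{bed}; see \cite{dgk} for entrywise weights and an unpenalized diagonal. Lu \cite{lu} capped the slope of an $\ell_p$ penalty to design a modified reweighting algorithm. Here the cap turns out not to modify the algorithm at all. Log-convexity of completely monotone functions is classical \cite{merkle}, and the inequalities through which we reach it belong to the theory of multiply monotone functions \cite{williamson}. Finally, Hadamard's inequality and the absence of sparse null vectors of $S$ were used for diagonal penalties in \cite{carter,cm}. Every step needed for Theorem~\ref{th:main} is proved below.

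\section{Convergence of LLA under completely monotone priors}

Put $\pen=-\log p$ and fix $\kappa\ge1/n$. A MAP estimate is a minimizer over $\M$ of
\begin{equation}\label{eq:F}
F(\Omega)=L(\Omega)+\kappa\sum_{i\ne j}\pen(|\omega_{ij}|),
\end{equation}
where $L(\Omega)=\tr(S\Omega)-\log\det\Omega$. Up to the factor $n/2$, the choice $\kappa=2/n$ gives the objective of \cite{sdbb}, and $\kappa=1/n$ gives the negative log posterior with each pair counted once.

Let $w(x)=\kappa\pen'(x)$ and $w(0)=w(0+)\le\infty$. For a symmetric array of weights $W=\{w_{ij}\}$, always with $w_{ii}=0$, define
\[
Q_W(\Theta)=L(\Theta)+\sum_{i,j}w_{ij}|\theta_{ij}|,\qquad \infty\cdot0=0.
\]
The LLA update \cite[Eq.~(3)]{sdbb} is
\begin{equation}\label{eq:lla}
\Omega^{(t+1)}=\argmin_{\Theta\in\M}Q_{W}(\Theta),\quad w_{ij}=w(|\omega_{ij}^{(t)}|),\ i\ne j.
\end{equation}
With $\Omega^{-1}=\{\sigma_{ij}\}$, the first-order conditions for $Q_W$ at $\Omega$ are, for all $i,j$,
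\begin{equation}\label{eq:kkt}
|\sigma_{ij}-s_{ij}|\le w_{ij},\qquad(\sigma_{ij}-s_{ij})\,\omega_{ij}=w_{ij}|\omega_{ij}|.
\end{equation}
We call $\Omega$ \emph{stationary} if it satisfies \eqref{eq:kkt} with its own weights $w_{ij}=w(|\omega_{ij}|)$, $i\neq j$. These are the usual equations for a posterior mode: the penalized score vanishes at each non-zero entry, and the slope $w(0)$ dominates the score at each zero entry. Progress is measured by Stein's loss,
\[
D(\Theta,\Omega)=\tr(\Theta\Omega^{-1})-\log\det(\Theta\Omega^{-1})-q.
\]
This is the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $\Omega^{-1/2}\Theta\Omega^{-1/2}$, so it is positive unless $\Theta=\Omega$.

\begin{theorem}\label{th:main}
Let $p$ be a completely monotone density. Suppose that any $\min(n,q)$ columns of $Y$ are linearly independent, as holds with probability one. Then, for every $\Omega^{(0)}\in\M$:
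\begin{enumerate}
\item[(a)] The iterates \eqref{eq:lla} exist, are unique, and satisfy
\[
F(\Omega^{(t+1)})\le F(\Omega^{(t)})-D(\Omega^{(t)},\Omega^{(t+1)}).
\]
\item[(b)] They stay in a compact subset of $\M$, the steps $\Omega^{(t+1)}-\Omega^{(t)}$ tend to zero, and every limit point is stationary.
\item[(c)] If $p(0)<\infty$, a MAP estimate exists and is stationary. If it is the only stationary point with $F\le F(\Omega^{(0)})$, the iterates converge to it.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hs}
For $\tau=1$ and $x>0$, the horseshoe density is
\begin{equation}\label{eq:hs2}
p(x)=\sqrt{\frac{2}{\pi^3}}\int_0^\infty\frac{e^{-xu}}{x+u}\,e^{-u^2/2}\,du.
\end{equation}
Hence it is completely monotone for every $\tau$, and parts (a) and (b) hold under the GHS prior.
\end{corollary}

The Supplementary Material contains both proofs. The idea is that the inverse of $\Omega^{(t+1)}$ is the covariance matrix of largest determinant whose entries lie within $w_{ij}$ of those of $S$. All such matrices share the diagonal of $S$, so a weight above $2\max_is_{ii}$ imposes no constraint and can be capped. The capped objective is finite and continuous, and it drops by at least Stein's loss at each step. Its sublevel sets are compact because, when $\tr(S\Omega)$ is moderate, a large diagonal entry forces $n$ large off-diagonal entries in its column. Their $n$ penalties offset the factor $1/n$ in $\kappa$.

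The EM interpretation plays no part in this, but it is recovered at once, as in \cite[Theorem 3]{zouli}. By the Bernstein--Widder theorem, a completely monotone $p$ has the form $p(x)=\int e^{-ux}\mu(du)$ for a positive measure $\mu$ on $[0,\infty)$. The complete-data penalty is $u|\omega_{ij}|$, and the conditional mean of $u$ given $|\omega_{ij}|=x$ is $-p'(x)/p(x)=\pen'(x)$. Thus the E-step returns the weights in \eqref{eq:lla}.

\section{Sharpness of the guarantee}

We now show that the conclusion of Theorem~\ref{th:main} cannot be raised to global or local optimality, and that its condition on $Y$ cannot be dropped. Besides the horseshoe, we use the generalized double Pareto density \cite{adl}
\begin{equation}\label{eq:gdp}
p(x)=\tfrac32(1+3|x|)^{-2},
\end{equation}
a bounded, completely monotone gamma mixture of Laplace densities.

\begin{proposition}\label{prop:ex}
Let $q=2$, $s_{11}=s_{22}=1$ and $s_{12}=-r$.
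\begin{enumerate}
\item[(i)] Take the prior \eqref{eq:gdp}, $\kappa=1/8$ and $r=7/10$. From every start with $|\omega^{(0)}_{12}|\le1/42$, LLA moves to the identity matrix and stays there, although the identity is not a MAP estimate. LLA also has a fixed point that is not a local minimizer of $F$.
\item[(ii)] Take the prior \eqref{eq:gdp}, $\kappa=1/8$ and $r=1$. Then $\omega^{(t)}_{12}\to\infty$ from every start.
\item[(iii)] Take the horseshoe prior, $r=7/10$ and $\kappa$ sufficiently small. The minimizers of $F$ are the diagonal matrices, yet $|\omega_{12}^{(0)}|\ge2/3$ implies $|\omega_{12}^{(t)}|\ge2/3$ for all $t$.
\end{enumerate}
\end{proposition}

The proof is in the Supplementary Material. In the scaling of \cite{sdbb}, $\kappa=1/8$ means $n=16$, and small $\kappa$ means large $n$. Both failures in (i) persist for all nearby $S$, so they occur with positive probability. Under the horseshoe, in any dimension, every matrix with an off-diagonal zero has $F=-\infty$ whatever the data. The global MAP estimate is then uninformative, while the stationarity equations remain meaningful.

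\section{Concluding remarks}

We have proved the convergence guarantee for LLA under completely monotone priors directly from the update. Complete monotonicity is used only to make the weights non-increasing, so Theorem~\ref{th:main} holds for every even density that is continuously differentiable and log-convex on $(0,\infty)$. The densities may also differ between entries: in the lower bound \eqref{eq:coercive} one then uses the pointwise minimum of the capped penalties. Like \cite[Theorem 2]{sdbb}, our result concerns the exact update \eqref{eq:lla}. We have not analyzed the implementation in \cite{sdbb} that makes one coordinate sweep per reweighting, or the separate consistency theorem of that paper. Convergence of the whole sequence is claimed only in the setting of part (c).

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S.\Roman{section}}
\renewcommand\theequation{S.\arabic{equation}}
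\twocolumn[\begin{center}{\huge Supplementary Material}\end{center}\bigskip]

\section{Proof of Theorem 2 and Corollary 3}

\begin{lemma}\label{lem:w}
On $(0,\infty)$, $p$ is positive and $w$ is positive and non-increasing.
\end{lemma}

\begin{proof}
We show by induction on $k\ge1$ that
\begin{equation}\label{eq:ind}
kff''\ge(k-1)(f')^2
\end{equation}
for every completely monotone $f$. The case $k=1$ is trivial. For the completely monotone function $h=-f'$, \eqref{eq:ind} says that $h^{1/k}$ is convex where $h>0$, and hence on all of $(0,\infty)$, since $h$ is non-negative and non-increasing. Fix $x$ with $h(x)>0$, there being nothing to prove otherwise, and put $a=f''(x)/h(x)$. Bounding $h^{1/k}$ below by its tangent at $x$ gives
\[
f(x)\ge\int_0^\infty h(x+u)\,du\ge h(x)\int_0^\infty\Bigl(1-\frac{au}{k}\Bigr)_+^k du.
\]
So $a>0$ and $(k+1)af(x)\ge kh(x)$, which is \eqref{eq:ind} for $k+1$.

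Letting $k\to\infty$ shows that $\log p$ is convex on the interval where $p>0$. It lies above a tangent line, so $p$ never reaches zero. Thus $w$ is non-negative and non-increasing. A zero of $w$ would make $p$ eventually constant, contradicting integrability.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that all $s_{ii}>0$ and that $w_{ij}\in(0,\infty]$ for $i\ne j$. Exactly one $\Omega\in\M$ satisfies \eqref{eq:kkt}. Its inverse is the unique maximizer of the determinant on
\[
B(W)=\{\Sigma\succeq0:\ |\sigma_{ij}-s_{ij}|\le w_{ij}\text{ for all }i,j\},
\]
and
\begin{equation}\label{eq:gap}
Q_W(\Theta)\ge Q_W(\Omega)+D(\Theta,\Omega),\qquad\Theta\in\M.
\end{equation}
\end{lemma}

\begin{proof}
The set $B(W)$ is compact, because its members are positive semidefinite with a fixed diagonal. For small $\epsilon>0$ it contains $(1-\epsilon)S+\epsilon\diag(S)\succ0$. So a maximizer exists, and any maximizer $\Sigma$ has an inverse $\Omega\in\M$. For $i\ne j$, the derivative of $\log\det\Sigma$ in the variable $\sigma_{ij}=\sigma_{ji}$ is $2\omega_{ij}$. If this is non-zero, $\sigma_{ij}$ must lie at the corresponding end of its interval: $\sigma_{ij}-s_{ij}=w_{ij}\sign(\omega_{ij})$. This proves \eqref{eq:kkt}.

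For any solution $\Omega$ of \eqref{eq:kkt}, summing $w_{ij}|\theta_{ij}|\ge(\sigma_{ij}-s_{ij})\theta_{ij}$ gives
\[
Q_W(\Theta)\ge\tr(\Omega^{-1}\Theta)-\log\det\Theta,
\]
with equality at $\Theta=\Omega$. This is \eqref{eq:gap}. It makes $\Omega$ the only minimizer of $Q_W$, which gives both uniqueness claims.
\end{proof}

\emph{Capping the weights.} Let $K=2\max_is_{ii}$. Every $\Sigma\succeq0$ with the diagonal of $S$ has $|\sigma_{ij}-s_{ij}|\le K$. Replacing each $w_{ij}$ by $\min(w_{ij},K)$ therefore changes neither $B(W)$ nor, by Lemma~\ref{lem:step}, the solution of \eqref{eq:kkt}. Define
\begin{gather*}
v=\min(w,K),\qquad\phi(x)=\int_0^xv(u)\,du,\\
H(\Omega)=L(\Omega)+\sum_{i\ne j}\phi(|\omega_{ij}|).
\end{gather*}
Then $v$ is finite and continuous on $[0,\infty)$, and $\phi$ is non-negative, increasing and concave. The LLA iterates for $F$ are also the LLA iterates for $H$.

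\begin{lemma}\label{lem:compact}
Under the hypotheses of Theorem~\ref{th:main}, every set $\{\Omega\in\M:H(\Omega)\le c\}$ is compact.
\end{lemma}

\begin{proof}
Write $T=\tr(S\Omega)\ge0$, and let $C$ denote constants independent of $\Omega$. Let $z=\Omega e_i$ be the $i$th column of $\Omega$. By Cauchy--Schwarz in the inner product defined by $\Omega$,
\[
\|Yz\|^2=\sum_k(Y_k^T\Omega e_i)^2\le\omega_{ii}\sum_kY_k^T\Omega Y_k=nT\omega_{ii}.
\]
Form $z'$ by keeping the $i$th entry of $z$ and the $\min(n,q)-1$ other entries of largest modulus, and setting the rest to zero. Put $m_i=\|z-z'\|_\infty$. The hypothesis on $Y$ gives $\|z'\|\le C\|Yz'\|$, so
\[
\omega_{ii}\le\|z'\|\le C\bigl(\sqrt{T\omega_{ii}}+m_i\bigr).
\]
Hence $\omega_{ii}\le C(T+m_i)\le C(1+T)(1+m_i)$. Moreover, either $m_i=0$ or column $i$ has $n$ off-diagonal entries of modulus at least $m_i$. Hadamard's inequality, $\det\Omega\le\prod_i\omega_{ii}$, now yields
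\begin{equation}\label{eq:coercive}
\begin{split}
H(\Omega)\ge{}&\bigl[T-q\log(1+T)\bigr]\\
&+\sum_i\bigl[n\phi(m_i)-\log(1+m_i)\bigr]-C.
\end{split}
\end{equation}

Each bracket is continuous on $[0,\infty)$ and tends to infinity with its argument. For the second kind this is clear if $v\equiv K$. Otherwise $v=w$ eventually. Since $n\kappa\ge1$, for large $x$ we then have
\[
n\phi(x)-\log(1+x)\ge-\log\{(1+x)p(x)\}-C,
\]
and $xp(x)\le2\int_{x/2}^\infty p\to0$. Thus $H\le c$ bounds $T$ and every $m_i$, hence every $\omega_{ii}$, hence $\Omega$. It also gives $\det\Omega\ge e^{-c}$, because $T$ and $\phi$ are non-negative. As $H$ is continuous, the set is compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) No column of $Y$ vanishes, so all $s_{ii}>0$, and Lemmas~\ref{lem:w} and~\ref{lem:step} give existence and uniqueness. For $x=|\omega^{(t)}_{ij}|$ and $y=|\omega^{(t+1)}_{ij}|$, concavity gives
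\[
\kappa\pen(y)\le\kappa\pen(x)+w(x)(y-x).
\]
This also holds if $w(x)=\infty$, since then $x=y=0$. Summing over $i\ne j$ and using \eqref{eq:gap},
\begin{align*}
F(\Omega^{(t+1)})&\le F(\Omega^{(t)})+Q_W(\Omega^{(t+1)})-Q_W(\Omega^{(t)})\\
&\le F(\Omega^{(t)})-D(\Omega^{(t)},\Omega^{(t+1)}).
\end{align*}

(b) The same computation with $\phi$ and $v$ gives
\[
H(\Omega^{(t+1)})\le H(\Omega^{(t)})-D(\Omega^{(t)},\Omega^{(t+1)}).
\]
By Lemma~\ref{lem:compact} the iterates stay in a compact set. There $H$ is bounded, so $\sum_tD(\Omega^{(t)},\Omega^{(t+1)})<\infty$. Since $D$ is continuous and vanishes only at equal arguments, compactness gives $\Omega^{(t+1)}-\Omega^{(t)}\to0$. If $\Omega^{(t)}\to\Omega^*$ along a subsequence, then $\Omega^{(t+1)}\to\Omega^*$ along it too. Now $\Omega^{(t+1)}$ satisfies \eqref{eq:kkt} with weights $v(|\omega^{(t)}_{ij}|)$. By continuity, $\Omega^*$ satisfies \eqref{eq:kkt} with weights $v(|\omega^*_{ij}|)$. Removing the cap does not change the solution, so $\Omega^*$ is stationary.

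(c) If $p(0)<\infty$, then $F$ is continuous, and $w\ge v$ gives $F\ge H+\kappa q(q-1)\pen(0)$. So $F$ attains its minimum, by Lemma~\ref{lem:compact}. By (a), a minimizer is a fixed point of \eqref{eq:lla}, and so is stationary. Every limit point of the iterates is stationary with $F\le F(\Omega^{(0)})$. If there is just one such point, compactness forces convergence to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hs}]
In \eqref{eq:hs} with $\tau=1$, substitute $x+u=x\sqrt{1+\lambda^{-2}}$. Then
\[
\frac{x^2}{2\lambda^2}=xu+\frac{u^2}{2},\qquad\frac{d\lambda}{\lambda(1+\lambda^2)}=-\frac{du}{x+u},
\]
which gives \eqref{eq:hs2}. The functions $e^{-xu}$ and $(x+u)^{-1}$ are completely monotone in $x$, and by Leibniz's rule so is their product. The factor $e^{-u^2/2}$ justifies differentiation under the integral sign for $x>0$. For general $\tau$ the density is $\tau^{-1}p(x/\tau)$.
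\end{proof}

\section{Proof of Proposition 4}

Let $x=|\omega_{12}^{(t)}|$. By Lemma~\ref{lem:step}, the inverse of $\Omega^{(t+1)}$ has unit diagonal and off-diagonal entry $-\rho$, where
\begin{equation}\label{eq:map}
\rho=(r-w(x))_+,\qquad\text{so that}\quad\omega_{12}^{(t+1)}=\frac{\rho}{1-\rho^2}.
\end{equation}
In (i) and (ii), $w(x)=3/\{4(1+3x)\}$.

(i) If $x\le1/42$, then $w(x)\ge7/10$, so the next iterate and all later ones equal $I$. For fixed $\omega_{12}=x\ge0$, the function $F$ is minimized by $\omega_{11}=\omega_{22}=d$, where $d=(1+\sqrt{1+4x^2})/2$. The minimum value is $F(I)+f(x)$, with
\[
f(x)=2(d-1)-\log d-\tfrac75x+\tfrac12\log(1+3x).
\]
We have $f(0)=0$, $f'(0)=1/10$, and
\[
f(2/3)=\tfrac12\log\tfrac{27}{16}-\tfrac4{15}<0.262-0.266<0.
\]
So $I$ is not a MAP estimate. The largest maximizer of $f$ on $[0,2/3]$ is an interior point, and the gradient of $F$ vanishes at the corresponding matrix. That matrix is a fixed point by Lemma~\ref{lem:step}. It is not a local minimizer, since $f$ is strictly smaller just to the right.

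For general $S$, the same calculation applies with $\diag(S)^{-1}$ in place of $I$, with $2s_{12}$ in place of $-7/5$, and with $s_{11}s_{22}x^2$ in place of $x^2$ in the definition of $d$; the optimal diagonal is then $\omega_{ii}=d/s_{ii}$. The strict inequalities $w(0)>|s_{12}|$, $f'(0)>0$ and $f(2/3)<0$ survive small changes of $S$, and so do both failures.

(ii) Write $w=w(x)\in(0,3/4]$, so that $x=1/(4w)-1/3$ and $\rho=1-w$. By \eqref{eq:map},
\[
\omega_{12}^{(t+1)}-x=\frac1{4w}+\frac13-\frac1{2(2-w)}\ge\frac13+\frac13-\frac25>0.
\]

(iii) By \eqref{eq:hs2} and monotone convergence, $p(0)=\infty$. So $F=-\infty$ exactly at the diagonal matrices. Take $\kappa$ so small that $w(2/3)\le1/5$. Then $x\ge2/3$ gives $\rho\ge1/2$, and \eqref{eq:map} gives $\omega_{12}^{(t+1)}\ge2/3$. \qed

\end{document}
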